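\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[total={6.4in,8.8in]}{geometry}
\usepackage{algorithm,algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\wh}{\widehat}
\newcommand{\step}[1]{\smallskip\noindent\textbf{Step #1}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\title{\bf\Large The Regret Cost of Model-Free Inference for the\\ Optimal Policy Value in Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online experiment should treat its participants well and also report how good the best treatment rule is. We determine how far these goals are compatible when no model for the outcomes is assumed. Consider a contextual bandit with $T$ rounds, bounded rewards and a regret budget $R\gtrsim\sqrt{T\log T}$, and let the target be the value of the best linear rule in a fixed dimension $d\ge10$. With two actions, the minimax estimation error has order $T^{-1/2}+(\log T)/R$. Root-$T$ accuracy therefore costs regret of order exactly $\sqrt T\log T$. Any budget of larger order gives a valid Wald interval of root-$T$ length, without a margin condition and with ties allowed. The interval has the oracle variance when the optimal rule is unique. With three or more actions, the minimax error has order $\sqrt{\log(eT/R)/T}$, so uniform root-$T$ accuracy requires linear regret. The two-action rate returns if no nonlinear rule outperforms the linear ones. The main tool is leveraged exploration, which assigns treatments by a mixture of rules with some negative weights.
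\end{abstract}

\section{Introduction}

Bandit algorithms assign treatments one subject at a time and shift toward those that appear to work. They are usually judged by their regret. The sponsor of an experiment also needs to know the mean outcome under the best treatment rule, called the optimal value, because this number decides whether a program is worth continuing. In a randomized trial with $T$ subjects, the optimal value over a class of finite VC dimension can be estimated at rate $T^{-1/2}$ with no outcome model \citep{kitagawa}. Such a trial has regret of order $T$.

\citet{shen} showed how to obtain a root-$T$ Wald interval for the optimal value while a bandit algorithm is running. Their method, DREAM, assumes two actions, a correct linear model for the mean outcome, a margin condition, and forced exploration at a rate larger than $t^{-1/2}$. They list multiple actions and robustness to a wrong model as directions for further work. Behind both lies a basic question: \emph{how much exploration does root-$T$ inference on the optimal value need when the outcome model cannot be trusted?} We answer it up to constant factors, measuring exploration by the regret it causes.

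\subsection{Related Works and Challenges}

The first challenge is that an outcome model is what allows extrapolation to actions that are rarely taken. \citet{chen}, \citet{shen} and \citet{duan} infer the optimal value in linear models. \citet{chen} also allow misspecification, but then the target is the value of the rule given by a linear projection, which need not be the best linear rule. Other methods rely on overlap \citep{luedtke16,chambaz} or evaluate a fixed rule \citep{bibaut,zhan}. The closest model-free result is that of \citet{whitehouse}. They obtain normal limits for the difference between the best value in a class and the value of a baseline, without margin or uniqueness conditions, from a given log whose propensities are at least $t^{-\beta}$. Their guarantees are on the scale $T^{-(1-\beta)/2}$. This is root-$T$ only under a constant floor on the propensities, which entails linear regret in the worst case.

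The second challenge is that the target is a supremum. Known frontiers between regret and inference concern treatment effects and other linear functionals \citep{simchi,ma}. There the informative actions are bad ones, and with two arms the error has order $R^{-1/2}$ under regret $R$. For the optimal value only nearly optimal rules matter. Each is cheap to try, but there are many, and none may be overlooked.

The third challenge is that logarithmic factors decide the answer. Agnostic bandit algorithms explore by mixing rules that may still be optimal \citep{beygelzimer,dudik,agarwal}; see \citet{krishnamurthy} for the related trade-off between simple and cumulative regret. Mixing bounds the variance of each rule's estimated value. The resulting guarantees for regret and uniform error are at best of order $\sqrt{T\log T}$ and $\sqrt{(\log T)/T}$. The latter is too large for a Wald interval, which needs bias $o(T^{-1/2})$. In a randomized trial, chaining removes the logarithm. Our lower bounds show that in a bandit it can be removed only by exploring more.

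\subsection{Our Contributions}

\textbf{We determine the minimax frontier between regret and estimation of the optimal value.} Theorem \ref{thm:frontier} gives the following rates for linear rules. All of them allow nonlinear mean outcomes.
\begin{center}
\begin{tabular}{llcc}
\toprule
Case & Setting & Error under regret $R$ & Regret for root-$T$ error\\
\midrule
I & two actions & $T^{-1/2}+(\log T)/R$ & $\sqrt T\log T$\\
II & linear rules are optimal & $T^{-1/2}+(\log T)/R$ & $\sqrt T\log T$\\
III & three or more actions & $\sqrt{\log(eT/R)/T}$ & $T$\\
\bottomrule
\end{tabular}
\end{center}
Misspecification of the rule class and additional actions are thus each affordable, but their combination is not.

\textbf{We construct a model-free Wald interval at essentially the smallest possible regret.} In Cases I and II, any budget of larger order than $\sqrt T\log T$ yields an asymptotically exact root-$T$ interval on every nondegenerate instance (Theorem \ref{thm:clt}). Under any budget of smaller order, even root-$T$ consistency fails on some fixed instance (Theorem \ref{thm:fixed}).

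Our algorithm builds on policy elimination \citep{dudik} and on the discretization of \citet{beygelzimer}. Its new ingredient is to put negative weight on some rules. This makes inverse propensities almost uniformly integrable, where ordinary mixing only bounds their means.

Section \ref{sec:form} formulates the problem, Section \ref{sec:method} describes the method, and Section \ref{sec:theory} states the results. Section \ref{sec:disc} discusses their limits. All proofs are in the appendix.

\section{Problem Formulation}\label{sec:form}

\subsection{Framework}

Fix $d\ge1$ and $K\ge2$, and let $\mathcal A=\{0,\dots,K-1\}$. An \emph{instance} $P$ is a law of $(x,r(0),\dots,r(K-1))$ on $\RR^d\times[0,1]^K$. In round $t\le T$ an independent copy is drawn. The experimenter sees $x_t$, chooses $a_t$ using the past and possibly external randomness, and sees $r_t=r_t(a_t)$. Put $\mu(x,a)=\E\{r(a)\mid x\}$.

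The class $\Pi$ of \emph{linear rules} consists of the maps
\[
\pi(x)=\arg\max_{a\in\mathcal A}\ \theta_a^\top\tilde x,\qquad \tilde x=(1,x),\quad\theta_a\in\RR^{d+1},
\]
with ties broken toward the smallest action. For a bounded function $p(a|x)$, define its value $V(p)=\E_x\sum_ap(a|x)\mu(x,a)$, where $\E_x$ integrates over a fresh context. We identify a rule $\pi$ with $\I\{\pi(x)=a\}$, and a distribution $\lambda$ on rules with $\lambda(a|x)=\lambda\{\pi:\pi(x)=a\}$. Let
\[
V^*=\sup_{\pi\in\Pi}V(\pi),\qquad \Delta(p)=V^*-V(p),\qquad \Reg_T(P)=TV^*-\E\sum_{t=1}^Tr_t .
\]
The experimenter is not required to follow linear rules. We write $D(\pi,\pi')=P\{\pi(x)\ne\pi'(x)\}$, so that $|V(\pi)-V(\pi')|\le D(\pi,\pi')$.

\subsection{The Regret--Inference Frontier}

Call $P$ \emph{well specified} if $V^*=\E_x\max_a\mu(x,a)$. This restricts only which action is best, and it is much weaker than linearity of $\mu$. We study three families $\mathcal Q$ of instances.

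\smallskip
\textbf{Case I:} $K=2$, and $\mathcal Q$ contains all instances.

\textbf{Case II:} $K\ge2$, and $\mathcal Q$ contains all well-specified instances.

\textbf{Case III:} $K\ge3$, and $\mathcal Q$ contains all instances.

\smallskip\noindent
A \emph{procedure} is an allocation algorithm together with an estimator $\wh V_T$. The frontier is
\[
\mathcal E_T(R)=\inf\Big\{\sup_{P\in\mathcal Q}\E|\wh V_T-V^*|\ :\ \text{procedures with }\sup_{P\in\mathcal Q}\Reg_T(P)\le R\Big\}.
\]
Throughout, $L=\log T$. Positive constants $c,C$ depend only on $d$, $K$ and the tuning constant $\xi$ below, and may change between occurrences. We assume that $T$ exceeds such a constant.

\section{Interval Estimation by Leveraged Exploration}\label{sec:method}

The method learns a rule in epochs of doubling length and then follows it. It takes a number $\xi\in(0,1/2]$, which bounds the fraction of rounds used for learning, and a budget $b$. The regret will be of order at most $b\sqrt T$. The \emph{leverage} $s$, the error factor $\chi$ and a safety factor $\omega$ are as follows:
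\[
\begin{array}{lllll}
\text{Cases I, II:}&\sqrt L\le b\le L^2,& s=\min\{b^2/L,\sqrt{bL}\},&\chi=1+\sqrt{L/s},&\omega=\max\{1,\sqrt{b/L}\};\\[4pt]
\text{Case III:}&\sqrt L\le b\le\dfrac{\xi\sqrt T}{100K^2},& s=1,&\chi=\sqrt{\log(\sqrt T/b)},&\omega=1.
\end{array}
\]
Checking $b\le L$ and $b>L$ separately shows that in all cases
\begin{equation}\label{eq:tuning}
1\le s\le\min\{b^2/L,L^{3/2}\},\qquad s\omega\chi\le2b,\qquad L/b\le C\chi .
\end{equation}
With $\alpha=1/(d+3)$, define
\[
n_j=2^j\lceil b\sqrt T\rceil,\quad \gamma_j=\frac b{\sqrt{n_j}},\quad \tau_j=\frac{\omega\chi}{\sqrt{n_j}}\Big(\frac T{n_j}\Big)^{1/4},\quad \varphi(v)=\Big(v+\frac1L\Big)^{\alpha/16}+\sqrt{\frac Ls}.
\]
Note that $n_j\ge\sqrt T$ and $\gamma_j\le1/(10K)$.

\begin{algorithm}[ht]
\caption{Leveraged exploration}\label{alg}
\begin{algorithmic}
\State (1) Take action $0$ for $n_0$ rounds. Let $D_0(\pi,\pi')$ be the fraction of these contexts on which $\pi\neq\pi'$. Let $\Pi_0\subset\Pi$ contain one rule for each restriction of $\Pi$ to them, and set $S_1=\Pi_0$.
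\For{$j=1,\dots,J$}
\State (2) Follow any rule of $S_j$ for $n_j$ rounds. From these contexts, build the design $p_j$ below.
\State (3) For $n_j$ more rounds draw $a_t\sim p_j(\cdot|x_t)$. Average over them to get
\[\wh V_j(\pi)=\frac1{n_j}\sum_t\frac{r_t\,\I\{a_t=\pi(x_t)\}}{p_j(a_t|x_t)} .\]
\State (4) Let $\wh\pi_j$ maximize $\wh V_j$ over $S_j$, and set $S_{j+1}=\{\pi\in S_j:\wh V_j(\pi)\ge\wh V_j(\wh\pi_j)-2\tau_j\}$.
\State (5) If $j=1$, set $\wh D=\max_{\pi,\pi'\in S_2}D_0(\pi,\pi')$, $\wh\xi=\min\{\xi,\varphi(\wh D)\}$, $J=\max\{k:4n_k\le\wh\xi T\}$.
\EndFor
\State (6) Follow $\wh\pi=\wh\pi_J$ in the remaining $T'$ rounds. Let $\wh V_T$ and $\wh\sigma_T^2$ be the sample mean and variance of these rewards. Report the 95\% interval $\wh V_T\pm z_{0.025}\,\wh\sigma_T/\sqrt{T'}$.
\end{algorithmic}
\end{algorithm}

In Algorithm \ref{alg} we always have $J\ge2$, $n_J\ge\wh\xi T/8$ and $T'\ge(1-\wh\xi)T$. In Case III, $\wh\xi=\xi$.

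It remains to define the design in step (2). Drop the index $j$, call the contexts of that step $x_1,\dots,x_n$, and put $\eta=\gamma/(6s)$. We construct propensities $q_1,\dots,q_n$ recursively. Write $W_i(\pi)=1/q_i(\pi(x_i)|x_i)$, and define probability distributions
\[
\lambda_i^+(\pi)\propto\prod_{k<i}\{1+\eta W_k(\pi)\}\quad\text{on }S,\qquad
\lambda_i^-(\pi)\propto\prod_{k<i}\{1-\eta W_k(\pi)\}\quad\text{on }\Pi_0 .
\]
These are multiplicative updates of the type studied by \citet{cesa}. Let $\bar q=n^{-1}\sum_iq_i$.

\smallskip\noindent\textbf{Design for Case I.} Set
\begin{equation}\label{eq:lever}
g_i=(1+s)\lambda_i^+-s\lambda_i^-,\qquad q_i(a|x)=\min\big\{1-\gamma,\max\{\gamma,g_i(a|x)\}\big\}.
\end{equation}
On $\{1,\dots,n\}\times\{0,1\}$ define the sets $\Gamma_\pi=\{(i,\pi(x_i)):i\le n\}$ and the measure $m(i,a)=1/\{nq_i(a|x_i)\}$. For $k\ge1$ let $\mathcal N_k$ be a maximal subset of $S$ whose distinct members satisfy $m(\Gamma_\pi\triangle\Gamma_{\pi'})>2^{-k}$. The design is
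\[
p=\tfrac12\bar q+\tfrac12\textstyle\sum_{k\ge1}2^{-k}\,\mathrm{Uniform}(\mathcal N_k).
\]

\noindent\textbf{Design for Cases II and III.} Set
\[
q_i=\Big(1-\frac{K\gamma}s\Big)\lambda_i^++\frac\gamma s,\qquad p(a|x)=\frac{\min\{s\bar q(a|x),1\}}{\sum_{a'}\min\{s\bar q(a'|x),1\}} .
\]

The negative weights in \eqref{eq:lever} are affordable because no linear rule has value above $V^*$. Hence $\Delta(g_i)\le(1+s)\Delta(\lambda_i^+)$, whatever $\lambda_i^-$ is. In return, every surviving rule will minimize the mean inverse propensity over \emph{all} linear rules, up to $O(1/s)$. We show next that there are few essentially different rules with this property.

\section{Theoretical Results}\label{sec:theory}

The following assumptions are used only for asymptotic normality. Let $\sigma^2(\pi)=\Var\{r(\pi(x))\}$.

\begin{assumption}[Nondegeneracy]\label{a:var}
There is $\varepsilon>0$ such that $\sigma^2(\pi)\ge\varepsilon$ for all $\pi\in\Pi$ with $\Delta(\pi)\le\varepsilon$.
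\end{assumption}
\begin{assumption}[Uniqueness]\label{a:uniq}
There is a measurable $\pi^*:\RR^d\to\mathcal A$ such that $D(\pi_k,\pi^*)\to0$ whenever $\pi_k\in\Pi$ and $\Delta(\pi_k)\to0$.
\end{assumption}
Assumption \ref{a:uniq} is not needed for coverage. It holds, for example, if $P$ is well specified and the best action is almost surely unique.

\subsection{Bounding the Inverse Propensities}

\begin{lemma}[Near-minimizing halfspaces are few]\label{lem:pack}
Let $K=2$ and $x_1,\dots,x_n\in\RR^d$, let $m$ be any finite measure on $\{1,\dots,n\}\times\{0,1\}$, and let $M,\varepsilon>0$. Suppose that every $\pi$ in $F\subset\Pi$ satisfies
\[
m(\Gamma_\pi)\le M\qquad\text{and}\qquad m(\Gamma_\pi)\le\min_{\pi'\in\Pi}m(\Gamma_{\pi'})+\varepsilon,
\]
and that $m(\Gamma_\pi\triangle\Gamma_{\pi'})>6\varepsilon$ for distinct $\pi,\pi'\in F$. Then $|F|\le C(1+M/\varepsilon)^{d+1}$.
\end{lemma}

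The usual VC packing bound involves the total mass of $m$, which in our application can be a power of $T$. Lemma \ref{lem:pack} does not. Its proof combines the counting method of \citet{clarkson} and \citet{matousek} with the leave-one-out argument behind the sampling lemma \citep{gartner} and stable compression \citep{bousquet}.

Let $\zeta=CL/n_0$, and let $G_0$ be the event that $D\le2D_0+\zeta$ and $D_0\le2D+\zeta$ on $\Pi\times\Pi$. For a suitable $C$ it has probability at least $1-T^{-3}$, by fact (F1) in Appendix \ref{app:aux}. On $G_0$, each $\pi\in\Pi$ has a representative $\pi^\circ\in\Pi_0$ with $D(\pi,\pi^\circ)\le\zeta$.

\begin{thm}[Cost and effect of leverage]\label{thm:design}
Let $P\in\mathcal Q$, and condition on the history before epoch $j$.
\begin{enumerate}
\item[(i)] We have $p_j\ge\gamma_j/K$ and $\E\Delta(p_j)\le C\{s\max_{\pi\in S_j}\Delta(\pi)+\gamma_j\}$.
\item[(ii)] If $G_0$ holds, then on an event $G_j$ of probability at least $1-T^{-3}$, determined by step (2), all $\pi\in S_j$ and all measurable $A\subset\RR^d$ satisfy
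\begin{equation}\label{eq:ui}
\E_x\frac{\I(x\in A)}{p_j(\pi(x)|x)}\le C\Big\{P(x\in A)^\alpha+\frac1s\Big\}.
\end{equation}
\end{enumerate}
\end{thm}

For $s=1$, \eqref{eq:ui} is the familiar variance bound of policy elimination. For large $s$, it says that very large importance weights contribute only $O(1/s)$ to the variance. Only that part incurs a logarithm in a maximal inequality. To state this, put $e_j=\wh V_j-V$ and
\[
Z_j=\max_{\pi\in S_j}|e_j(\pi)|,\qquad \Omega_j(v)=\max\{|e_j(\pi)-e_j(\pi')|:\pi,\pi'\in S_j,\ D(\pi,\pi')\le v\}.
\]

\begin{lemma}[Uniform deviations]\label{lem:dev}
Condition on a history up to the end of step (2) of epoch $j$ for which \eqref{eq:ui} holds. Then $(\E Z_j^4)^{1/4}\le C\chi/\sqrt{n_j}$. In Cases I and II, also $\E\,\Omega_j(v)\le C\varphi(v)/\sqrt{n_j}$ for $0\le v\le1$.
\end{lemma}

\subsection{Regret, Accuracy and Asymptotic Normality}

\begin{thm}[Regret and accuracy]\label{thm:upper}
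In each case and for every $P\in\mathcal Q$, Algorithm \ref{alg} satisfies
\[
\Reg_T(P)\le Cb\sqrt T,\qquad \E\Delta(\wh\pi)+\E|\wh V_T-V^*|\le C\chi/\sqrt T .
\]
\end{thm}

In Cases I and II, the choice $b=L$ gives error $O(T^{-1/2})$ uniformly over $\mathcal Q$. Markov's inequality then gives conservative root-$T$ intervals with uniform coverage. A slightly larger budget gives asymptotically exact coverage.

\begin{thm}[Asymptotic normality]\label{thm:clt}
In Case I or II, let $b=b_T\le L^2$ satisfy $b/L\to\infty$, however slowly. For every fixed $P\in\mathcal Q$ we have $\Delta(\wh\pi)=o_p(T^{-1/2})$. Under Assumption \ref{a:var},
\[
\sqrt{T'}\,(\wh V_T-V^*)/\wh\sigma_T\stackrel{D}{\longrightarrow}\mathcal N(0,1),\qquad\text{where }T'\ge(1-\xi)T .
\]
If Assumption \ref{a:uniq} also holds, then $T'/T\to1$ and $\wh\sigma_T^2\to\sigma^2(\pi^*)$ in probability, and
\[
\sqrt T\,(\wh V_T-V^*)\stackrel{D}{\longrightarrow}\mathcal N\big(0,\sigma^2(\pi^*)\big).
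\]
\end{thm}

The limit variance is that of an oracle who knows $\pi^*$ and follows it for all $T$ rounds. It equals $\E_x\Var\{r(\pi^*(x))\mid x\}+\Var\{\mu(x,\pi^*(x))\}$. This is the variance that \citet[Theorem 3]{shen} obtain under a linear model when their exploration probability tends to zero. The $o_p(T^{-1/2})$ bound uses the equicontinuity idea of \citet{luedtke20}, which \citet{whitehouse} also develop. Here \eqref{eq:ui} makes it available on the root-$T$ scale although the propensities vanish.

\subsection{Lower Bounds and the Frontier}

Our lower bounds reduce to one testing problem. Let $\nu$ be the uniform law on the unit sphere $\mathbb S\subset\RR^4$. For $u\in\mathbb S$ let $B_u=\{z\in\mathbb S:|u^\top z|<w\}$, and put $B_0=\emptyset$. In each of $T$ rounds a player sees an independent $z_t\sim\nu$ and decides whether to \emph{query} it. The decision may be adaptive and randomized. Under $\PP_u$, for $u\in\mathbb S\cup\{0\}$, a query returns an independent Bernoulli variable with mean $1/4+\delta\,\I(z_t\in B_u)$.

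\begin{lemma}[A hidden band]\label{lem:band}
There are absolute constants $c_0,w_0\in(0,1/30)$ with the following property. Suppose that $0<w\le w_0$, $0<\delta\le1/2$, $N\ge wT$ and $\delta^2wN\le c_0\log(1/w)$. If the expected number of queries under $\PP_0$ is at most $N/10$, then every event $E$ determined by the player's observations and randomization satisfies
\[
\PP_0(E)\le\int\PP_u(E)\,d\nu(u)+\frac3{10}.
\]
\end{lemma}

For nonadaptive queries, bounds of this kind follow from the second moment method \citep[see, e.g.,][]{addario}. The main point of the proof is that an adaptive player cannot steer queries toward the band.

\begin{thm}[The frontier]\label{thm:frontier}
Let $d\ge10$. There is a constant $C_0$ such that, uniformly in $C_0\sqrt{T\log T}\le R\le T$,
\[
\mathcal E_T(R)\asymp\frac1{\sqrt T}+\frac{\log T}R\quad\text{in Cases I and II},\qquad
\mathcal E_T(R)\asymp\sqrt{\frac{\log(eT/R)}T}\quad\text{in Case III}.
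\]
The constants depend only on $d$ and $K$, and the upper bounds hold for all $d\ge1$. The lower bounds also hold in probability: every procedure within the budget errs, on some $P\in\mathcal Q$, by at least $c$ times the stated rate with probability at least $1/3$.
\end{thm}

Apply the last statement to the midpoint of a uniformly valid 95\% interval. It shows that, on some instance, the length of the interval is at least of the stated order with probability above $1/4$.

Since Theorem \ref{thm:clt} concerns fixed instances, one might hope to lower its budget by giving up uniformity. This is not possible.

\begin{thm}[Necessity on a fixed instance]\label{thm:fixed}
Let $d\ge10$, $K\ge2$ and $0<R_T=o(\sqrt T\log T)$. For every sequence of procedures there is a well-specified instance $P$, not depending on $T$, on which $\Reg_T(P)/R_T$ is unbounded or $\sqrt T(\wh V_T-V^*)$ is not bounded in probability. This instance satisfies Assumptions \ref{a:var} and \ref{a:uniq}, and its best action almost surely beats all others by at least $1/4$ in conditional mean.
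\end{thm}

\section{Discussion}\label{sec:disc}

With two actions, dropping the outcome model is inexpensive. The necessary and sufficient regret per round is of order $(\log T)/\sqrt T$, one logarithm above the clipping threshold used by \citet{shen}. The reason for the change at three actions is geometric. With two actions, the requirement that a linear rule avoid a given action at a given context is a linear constraint on its coefficients. Lemma \ref{lem:pack} rests on this. With three actions the requirement is a disjunction, and thin slabs in all directions can be optimal at once.

Several limits should be noted. The rewards are bounded, the horizon is known, and the allocation is ours to choose, so the results do not cover logs from a given UCB or Thompson sampling algorithm. We have not determined the dependence on $d$ and $K$, or the frontier in the smallest dimensions. The lower bound in Case III is a minimax statement, and we do not claim a version of it for fixed instances. Finally, Algorithm \ref{alg} enumerates $\Pi_0$. Its size is polynomial in $T$ for fixed $d$ and $K$, but a practical version would need to work through a classification oracle.

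\appendix
\section{Technical Proofs}

The standard facts (F1)--(F5) used below are stated in Appendix \ref{app:aux}.

\subsection{Proof of Lemma \ref{lem:pack}}

We construct a short random list of rules that approximates each member of $F$ with probability at least $1/2$. Let $h=d+1$. The rules in $\Pi$ are $\pi_\theta(x)=\I(\theta^\top\tilde x>0)$ with $\theta\in\RR^h$.

\step{1: Constraints.} Associate with $z=(i,a)$ the constraint $(1-2a)\theta^\top\tilde x_i\ge1$. If $\theta$ satisfies it, then $z\notin\Gamma_{\pi_\theta}$. For each $\pi\in\Pi$ the constraints outside $\Gamma_\pi$ are jointly feasible: lower the intercept of $\pi$ slightly and rescale.

For a feasible multiset $Y$ of constraints, let $\theta(Y)$ be its unique solution of least norm. By the Karush--Kuhn--Tucker conditions and Carath\'eodory's theorem for cones, $Y$ has a \emph{basis} $B\subset Y$ with $|B|\le h$ and $\theta(B)=\theta(Y)$. By uniqueness, $\theta(Y')=\theta(Y)$ whenever $B\subset Y'\subset Y$.

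\step{2: The list.} Put $\rho=4h/\varepsilon$ and $k=\lceil4\rho M\rceil$. Let $X$ be a Poisson sample with intensity $\rho m$, with repeated points treated as distinct. Define
\[
\mathcal L=\{\theta(Y):Y\subset X\text{ is feasible and }|X\setminus Y|\le k\}.
\]
Fix $X$, and keep each of its points independently with probability $1/(k+1)$. Take $\theta(Y)\in\mathcal L$. With probability at least $(k+1)^{-h}/e$, a given basis of $Y$ is kept and no point of $X\setminus Y$ is kept. The kept set is then feasible, with least-norm solution $\theta(Y)$. These events are disjoint for distinct members of $\mathcal L$. Hence $|\mathcal L|\le e(k+1)^h$.

\step{3: Approximation.} Fix $\pi\in F$, and put $Y=X\setminus\Gamma_\pi$ and $\pi'=\pi_{\theta(Y)}$. A Poisson variable $N$ satisfies $\E\{Nf(N-1)\}=\E N\cdot\E f(N)$. Applying this to each multiplicity gives
\[
\rho\,\E\,m\{z\notin\Gamma_\pi:\theta(Y)\text{ violates }z\}=\E\,\#\{z\in Y:\theta(Y-z)\text{ violates }z\}\le h,
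\]
because each point counted on the right belongs to every basis of $Y$. Therefore $\E\,m(\Gamma_{\pi'}\setminus\Gamma_\pi)\le\varepsilon/4$. Also $\E|X\setminus Y|\le\rho M\le k/4$. With probability at least $1/2$ we thus have both $\theta(Y)\in\mathcal L$ and $m(\Gamma_{\pi'}\setminus\Gamma_\pi)\le\varepsilon$. In that event, since $\pi$ is a near-minimizer,
\[
m(\Gamma_\pi\triangle\Gamma_{\pi'})=2m(\Gamma_{\pi'}\setminus\Gamma_\pi)+m(\Gamma_\pi)-m(\Gamma_{\pi'})\le3\varepsilon .
\]
Some realization of $X$ has this property for at least half of the finite set $F$. By separation, no member of $\mathcal L$ serves two members of $F$. So $|F|\le2e(k+1)^h$.\qed

\subsection{Proof of Theorem \ref{thm:design}}

Drop the index $j$. By (F1), $\log|\Pi_0|\le CL$. Since $s\le L^{3/2}$ and $\gamma n\ge T^{1/4}$, any fixed multiple of $sL/(\gamma n)$ is at most $1/s$ for large $T$.

\step{1: The multiplicative updates.} Define
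\[
\ell(\pi)=\frac1n\sum_iW_i(\pi),\quad \ell^\pm=\frac1n\sum_i\sum_a\frac{\lambda_i^\pm(a|x_i)}{q_i(a|x_i)},\quad M=\max_{\pi\in S}\ell(\pi),\quad M_0=\min_{\pi\in\Pi_0}\ell(\pi)\le M .
\]
We have $0\le\eta W_i\le\epsilon$, where $\epsilon=1/(6s)$ in Case I and $\epsilon=1/6$ otherwise. The logarithm of the total unnormalized weight behind $\lambda^\pm_{n+1}$ is at most $\log|\Pi_0|\pm\eta n\ell^\pm$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, it is at least $(\pm1-\epsilon)\eta n\ell(\pi)$ for each $\pi$ in the support. Using $\log|\Pi_0|/(\eta n)\le1/s$, we get
\begin{equation}\label{eq:prod}
\ell^+\ge(1-\epsilon)M-1/s,\qquad \ell^-\le(1+\epsilon)M_0+1/s .
\end{equation}

The function $q_i$ depends only on $x_1,\dots,x_{i-1}$, and $W_i\le s/\gamma$. Apply (F4), a union bound, and the inequality $1/\bar q\le n^{-1}\sum_i1/q_i$. With probability at least $1-T^{-4}$, all $\pi,\pi'\in\Pi_0$ satisfy
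\begin{equation}\label{eq:transfer}
\E_x\frac1{\bar q(\pi(x)|x)}\le2\ell(\pi)+\frac1s,\qquad
\E_x\frac{\I\{\pi(x)\ne\pi'(x)\}}{\bar q(\pi(x)|x)}\le\frac2n\sum_iW_i(\pi)\I\{\pi(x_i)\ne\pi'(x_i)\}+\frac1s .
\end{equation}

\step{2: Cases II and III.} Here $\ell^+\le2K$, so $M\le C$ by \eqref{eq:prod}. The denominator in the definition of $p$ lies in $[1,K]$. Hence
\[
\gamma/K\le p\le s\bar q,\qquad 1/p\le K+K/(s\bar q).
\]
Together with \eqref{eq:transfer}, this proves (ii). Next, $\Delta(\bar q)\le\max_S\Delta+K\gamma/s$. In Case III, $p=\bar q$. In Case II,
\[
\Delta(p)=\E_x\sum_ap(a|x)\big\{\max_{a'}\mu(x,a')-\mu(x,a)\big\}\le s\Delta(\bar q).
\]
This proves (i).

\step{3: Case I, part (i).} For every $x$,
\begin{equation}\label{eq:clip}
\sum_a\frac{g_i(a|x)}{q_i(a|x)}\le2-\frac{|g_i(1|x)-q_i(1|x)|}{2\gamma}.
\end{equation}
Indeed, the sum equals $2$ if no clipping occurs. If one coordinate of $g_i$ is $\gamma-y$ with $y>0$, the sum is $2-y\{1/\gamma-1/(1-\gamma)\}$, and $\gamma\le1/3$.

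Let $H=n^{-1}\sum_i|g_i(1|x_i)-q_i(1|x_i)|$. Averaging \eqref{eq:clip} gives $(1+s)\ell^+-s\ell^-\le2-H/(2\gamma)$. Insert \eqref{eq:prod}, and use $\epsilon\{(1+s)M+sM_0\}\le M/2$ and $(1+2s)/s\le3$. For every sequence of contexts we obtain
\begin{equation}\label{eq:key}
\frac M2+s(M-M_0)+\frac H{2\gamma}\le5 .
\end{equation}
All three terms are nonnegative. Since $\Delta(\lambda_i^-)\ge0$ and $|\mu(x,1)-\mu(x,0)|\le1$,
\[
\Delta(q_i)\le(1+s)\max_S\Delta+\E_x|g_i(1|x)-q_i(1|x)| .
\]
As $x_i$ is independent of $(g_i,q_i)$, the average over $i$ of the last term has expectation $\E H\le10\gamma$. The other half of $p$ is a mixture of rules in $S$. Finally $p\ge\gamma/2$. This proves (i).

\step{4: Case I, part (ii).} By $G_0$ and (F1), with probability at least $1-T^{-4}$ every $\pi\in\Pi$ differs from $\pi^\circ$ on at most a fraction $C\zeta$ of $x_1,\dots,x_n$. Work on the intersection of this event and \eqref{eq:transfer}. Then
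\[
|\ell(\pi)-\ell(\pi^\circ)|\le C\zeta/\gamma\le CL/b^2\le C/s
\]
by \eqref{eq:tuning}. Note that $\ell(\pi)=m(\Gamma_\pi)$. By \eqref{eq:key}, there is a constant $C_1$ such that every $\pi\in S$ has $m(\Gamma_\pi)\le10$ and $m(\Gamma_\pi)\le\min_{\pi'\in\Pi}m(\Gamma_{\pi'})+C_1/s$. Lemma \ref{lem:pack} gives $|\mathcal N_k|\le C2^{k(d+1)}$ whenever $2^{-k}\ge6C_1/s$.

For such $k$ and $\pi\in S$, choose $\pi_k\in\mathcal N_k$ with $m(\Gamma_\pi\triangle\Gamma_{\pi_k})\le2^{-k}$. Where $\pi(x)=\pi_k(x)$ we have $p(\pi(x)|x)\ge2^{-k-1}/|\mathcal N_k|$. Elsewhere use $p\ge\bar q/2$ and the second part of \eqref{eq:transfer}. This yields
\[
\E_x\frac{\I(x\in A)}{p(\pi(x)|x)}\le C2^{k(d+2)}P(x\in A)+4\cdot2^{-k}+\frac2s .
\]
Let $y=\max\{P(x\in A)^\alpha,6C_1/s\}$. If $y\le1/2$, choosing $k$ with $y\le2^{-k}<2y$ gives \eqref{eq:ui}. If $y>1/2$, then \eqref{eq:ui} follows from the first part of \eqref{eq:transfer}.\qed

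\subsection{Proof of Lemma \ref{lem:dev}}

Drop the index $j$. Let $W=1/p(a|x)\le K/\gamma$ and $f_\pi=rW\,\I\{a=\pi(x)\}$, so that $\E f_\pi=V(\pi)$. For a family of functions, let $\|\cdot\|$ denote the expected maximal absolute deviation of the sample mean from the population mean. By (F1), fact (F2) applies to each family below. The set $A=\{x:1/p(\pi(x)|x)>y\}$ has probability at most $C/y$, by \eqref{eq:ui} and Markov's inequality. A second use of \eqref{eq:ui} gives
\begin{equation}\label{eq:tail2}
\E f_\pi^2\le C,\qquad \E\{f_\pi^2\,\I(W>y)\}\le C(y^{-\alpha}+1/s).
\end{equation}

\step{1: Case III.} Use (F2) with $U=C/\gamma\le C\sqrt T/b$ and $\sigma^2=C$. Since $\chi\le b$,
\[
\E Z\le C\{\chi/\sqrt n+\chi^2/(b\sqrt n)\}\le C\chi/\sqrt n .
\]

\step{2: Large weights in Cases I and II.} Fix $y\ge1$. Put $y_k=2^ky$, and let $k^*$ be the first $k\ge0$ with $y_k\ge s^{1/\alpha}$. For $k<k^*$ apply (F2) to $f_\pi\I(y_k<W\le y_{k+1})$, with $U=Cy_k$ and $\sigma^2=Cy_k^{-\alpha}$ by \eqref{eq:tail2}. These families contribute at most
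\[
C\sum_{k<k^*}\Big\{y_k^{-\alpha/2}\sqrt{\frac{\log(ey_k)}n}+\frac{y_k\log(ey_k)}n\Big\}\le\frac{Cy^{-\alpha/4}}{\sqrt n}+\frac{Cs^{1/\alpha}L}n .
\]
The last term is at most $\sqrt{L/(sn)}$ for large $T$, since $s\le L^{3/2}$ and $n\ge\sqrt T$. For $f_\pi\I(W>y_{k^*})$ take $U=C/\gamma$ and $\sigma^2=C/s$. This contributes at most $C\{\sqrt{L/(sn)}+L/(b\sqrt n)\}$, and $L/b\le\sqrt{L/s}$ by \eqref{eq:tuning}. Thus
\begin{equation}\label{eq:tail}
\|f_\pi\I(W>y)\|\le C\big(y^{-\alpha/4}+\sqrt{L/s}\big)/\sqrt n .
\end{equation}
Since $\|f_\pi\I(W\le1)\|\le C/\sqrt n$, taking $y=1$ gives $\E Z\le C\chi/\sqrt n$. In all three cases, (F3) and $1/(\gamma n)\le1/\sqrt n$ now give the fourth moment bound.

\step{3: Increments.} By monotonicity it suffices to treat $1/L\le v\le1$. Take $y=v^{-1/4}$. For pairs with $D(\pi,\pi')\le v$, apply (F2) to $(f_\pi-f_{\pi'})\I(W\le y)$ with $U=y$ and $\sigma=y\sqrt v$. The resulting bound is
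\[
Cy\big\{\sqrt{v\log(e/v)/n}+\log(e/v)/n\big\}\le Cv^{1/12}/\sqrt n .
\]
Adding twice \eqref{eq:tail} gives $\E\,\Omega(v)\le C\varphi(v)/\sqrt n$.\qed

\subsection{Proof of Theorem \ref{thm:upper}}

For the analysis, continue the epochs hypothetically as long as $4n_j\le\xi T$. Let $G$ be the intersection of $G_0$ and all the $G_j$. Its complement has probability at most $T^{-2}$. Since $\Delta\le1$, that complement adds at most $T^{-2}$ to each expected gap below.

\step{1: A good rule survives.} Let $\Delta_j=\min_{\pi\in S_j}\Delta(\pi)$. On $G$ we have $\Delta_1\le\zeta\le C\chi/\sqrt T$, by \eqref{eq:tuning}. If $Z_j\le\tau_j$, the best rule of $S_j$ survives. In any case $\wh\pi_j$ survives, and $\Delta(\wh\pi_j)\le\Delta_j+2Z_j$. Hence $\Delta_{j+1}\le\Delta_j+2Z_j\I(Z_j>\tau_j)$. By Lemma \ref{lem:dev},
\[
\E\{Z_j\I(Z_j>\tau_j)\I_G\}\le\E(Z_j^4\I_G)/\tau_j^3\le C\chi T^{-1/2}(n_j/T)^{1/4}.
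\]
Summing the geometric series gives $\E\max_j\Delta_j\le C\chi/\sqrt T$. Every $\pi\in S_{j+1}$ has $\Delta(\pi)\le\Delta_j+2Z_j+2\tau_j$, so
\begin{equation}\label{eq:surv}
\E\max_{\pi\in S_{j+1}}\Delta(\pi)\le C\tau_j .
\end{equation}

\step{2: The final rule.} Let $\diam$ be the diameter of $S_2$ under $D$. On $G_0$ we have $\diam\le2\wh D+\zeta$, and $\zeta\le1/L$. Therefore
\begin{equation}\label{eq:diam}
\varphi(\diam)\le2\varphi(\wh D).
\end{equation}
Since $S_J\subset S_2$, we have $\Delta(\wh\pi)\le\Delta_J+\Omega_J(\diam)$. Condition on the history through epoch 1, which fixes $J$, and apply Lemma \ref{lem:dev}. If $\wh\xi=\xi$, use $\Omega_J\le2Z_J$ and $n_J\ge\xi T/8$. Otherwise we are in Case I or II and $\varphi(\wh D)=\wh\xi$. Then \eqref{eq:diam} bounds the conditional mean of $\Omega_J(\diam)\I_G$ by $C\wh\xi/(\wh\xi T)^{1/2}\le C/\sqrt T$. Either way, $\E\Delta(\wh\pi)\le C\chi/\sqrt T$. Also $\E|\wh V_T-V(\wh\pi)|\le1/\sqrt T$, because $T'\ge T/2$.

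\step{3: Regret.} Step (1) of the algorithm and epoch 1 cost at most $5n_0$. For $j\ge2$ the event $\{j\le J\}$ is known before epoch $j$. By Theorem \ref{thm:design}(i) and \eqref{eq:surv}, the later epochs cost at most
\[
C\sum_jn_j(s\tau_{j-1}+\gamma_j)\le C\sum_j\big\{s\omega\chi\sqrt T(n_j/T)^{1/4}+b\sqrt{n_j}\big\}\le C(s\omega\chi+b)\sqrt T .
\]
Step (6) costs at most $T\,\E\Delta(\wh\pi)\le C\chi\sqrt T$. By \eqref{eq:tuning}, the total is at most $Cb\sqrt T$.\qed

\subsection{Proof of Theorem \ref{thm:clt}}

Here $\omega\to\infty$, $L/s\to0$, $\chi\to1$ and $\sqrt T\zeta\to0$.

\step{1: All very good rules survive.} By Lemma \ref{lem:dev} and Markov's inequality,
\[
\PP(G\text{ holds and }Z_j>\tau_j/2\text{ for some }j)\le C\omega^{-4}\sum_jn_j/T\to0 .
\]
For large $T$ we have $2\zeta\le\tau_j$ for all $j$. So, with probability tending to one, $S_J$ contains every $\pi\in\Pi_0$ with $\Delta(\pi)\le2\zeta$.

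\step{2: The gap of $\wh\pi$.} Fix $v\in(0,1/2)$. By (F1), partition $\Pi$ into finitely many cells of $D$-diameter at most $v$. Call a cell optimal if the infimum of $\Delta$ over it is zero. On the other cells $\Delta$ is bounded away from zero. By Theorem \ref{thm:upper}, $\wh\pi$ therefore lies in an optimal cell with probability tending to one.

That cell contains a rule $\pi$ with $\Delta(\pi)\le\zeta$. On $G_0$, its representative satisfies $\Delta(\pi^\circ)\le2\zeta$ and $D(\wh\pi,\pi^\circ)\le2v$ for large $T$. By Step 1, with probability tending to one, $\pi^\circ\in S_J$. In that case $\wh V_J(\wh\pi)\ge\wh V_J(\pi^\circ)$, and hence
\[
\Delta(\wh\pi)\le2\zeta+\Omega_J(\min\{2v,\diam\}).
\]
Multiply the last term by $\sqrt T\,\I_G$ and condition on the history through epoch 1. By Lemma \ref{lem:dev} and \eqref{eq:diam}, its conditional mean is at most
\[
C\,\frac{\min\{\varphi(2v),2\varphi(\wh D)\}}{\min\{\xi,\varphi(\wh D)\}^{1/2}}\le C\big\{\varphi(2v)+\varphi(2v)^{1/2}\big\}.
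\]
As $T\to\infty$, $\varphi(2v)\to(2v)^{\alpha/16}$. Since $v$ is arbitrary, $\sqrt T\Delta(\wh\pi)\to0$ in probability.

\step{3: The limits.} Given the learning phase, the last $T'$ rewards are i.i.d.\ in $[0,1]$, with mean $V(\wh\pi)$ and variance $\sigma^2(\wh\pi)$. Thus $\wh\sigma_T^2-\sigma^2(\wh\pi)\to0$ in probability. By Assumption \ref{a:var}, $\sigma^2(\wh\pi)\ge\varepsilon$ with probability tending to one. The Berry--Esseen theorem, applied conditionally, and Step 2 give the first limit.

Now let Assumption \ref{a:uniq} hold. Since $\tau_1\to0$, \eqref{eq:surv} implies that $\max_{\pi\in S_2}D(\pi,\pi^*)\to0$ in probability. Hence $\sigma^2(\wh\pi)\to\sigma^2(\pi^*)$. On $G_0$ we have $\wh D\le2\,\diam+\zeta$, so $\wh\xi\to0$ and $T'/T\to1$ in probability. Slutsky's theorem gives the second limit.\qed

\subsection{Proof of Lemma \ref{lem:band}}

Take $c_0=10^{-4}$, and put $I=\delta^2wN$ and $\Lambda=w^{-1/20}$. Each estimate below holds when $w_0$ is small enough.

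\step{1: Preliminaries.} More than $N$ queries occur with $\PP_0$-probability at most $1/10$. Intersect $E$ with the event that at most $N$ queries are requested, and suppress any further queries. This does not change the probability of the intersection under any $\PP_u$. So it suffices to prove the bound with $2/10$ for a player who makes at most $N$ queries. Let $A_t$ indicate a query in round $t$.

The projection of $\nu$ on any two-dimensional subspace is uniform on the unit disk. In particular $\beta=\nu(B_u)\in[w,2w]$. If $y,z\in\mathbb S$ make an angle $\phi$, then two strips intersect in a parallelogram, and
\[
k(y,z):=\nu\{u:y\in B_u,\ z\in B_u\}\le\frac{4w^2}{\pi\sin\phi}.
\]
For $y\sim\nu$ the angle has density $(2/\pi)\sin^2\phi$. Hence, for every $z$,
\begin{equation}\label{eq:kernel}
\int k(y,z)^{5/2}\,d\nu(y)\le Cw^5 .
\end{equation}

The likelihood ratio of $\PP_u$ to $\PP_0$ after round $t$ is $\prod_{i\le t}\{1+\delta Y_iA_i\I(z_i\in B_u)\}$. Here $Y_i=4$ if the response is $1$, and $Y_i=-4/3$ otherwise. Let $M_u(t)$ be this ratio stopped at the first time $t_u$ at which it is at least $\Lambda$. It is a $\PP_0$-martingale with increments bounded by $4\delta\Lambda A_t\I(z_t\in B_u)$.

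\step{2: Queries cannot be steered.} For $y\in\mathbb S$ put $v_t(y)=\int M_u(t)\I(y\in B_u)\,d\nu(u)$. This is a $\PP_0$-martingale started at $\beta$, with increments bounded by $4\delta\Lambda A_tk(y,z_t)$. By (F5), H\"older's inequality and $\sum_iA_i\le N$,
\[
\E_0|v_t(y)-\beta|^{5/2}\le C(\delta\Lambda)^{5/2}N^{1/4}\,\E_0\sum_iA_ik(y,z_i)^{5/2}.
\]
By \eqref{eq:kernel}, the integral of the right side over $y$ is at most $C\Lambda^{5/2}I^{5/4}w^{15/4}$. We have $(v-2\beta)_+\le|v-\beta|^{5/2}/\beta^{3/2}$, and $z_t$ is independent of $v_{t-1}$. Therefore
\[
\E_0\{v_{t-1}(z_t)-2\beta\}_+\le C\Lambda^{5/2}I^{5/4}w^{9/4}=CI^{5/4}w^{17/8}\le w^2 .
\]
Since $N\ge wT$, it follows that
\begin{equation}\label{eq:steer}
\E_0\sum_tA_tv_{t-1}(z_t)\le2\beta N+Tw^2\le5wN .
\end{equation}

\step{3: Stopping is rare.} A query in $B_u$ has Kullback--Leibler divergence at most $6\delta^2$. The conditional law of $(z_t,A_t)$ given the past does not depend on $u$. A change of measure gives
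\[
\E_u\log M_u(T)\le6\delta^2\sum_t\E_u\{\I(t\le t_u)A_t\I(z_t\in B_u)\}\le6\delta^2\sum_t\E_0\{M_u(t-1)A_t\I(z_t\in B_u)\}.
\]
By \eqref{eq:steer}, the integral over $u$ is at most $30I$. The negative part of $\log M_u(T)$ has $\PP_u$-mean $\E_0[M_u(T)\{\log M_u(T)\}_-]\le1$. Thus
\[
\int\PP_u(t_u\le T)\,d\nu(u)\le\frac{30I+1}{\log\Lambda}\le600c_0+\frac{20}{\log(1/w)}\le\frac1{10}.
\]

\step{4: The mixture.} The martingale $\bar M(t)=\int M_u(t)\,d\nu(u)$ has increments bounded by $4\delta\Lambda\beta A_t$. So $\E_0\{\bar M(T)-1\}^2\le64I\Lambda^2w\le1/100$. Moreover,
\[
\PP_u(E)\ge\E_0\{M_u(T)\I_E\I(t_u>T)\}\ge\E_0\{M_u(T)\I_E\}-\PP_u(t_u\le T).
\]
Integrating over $u$ gives $\int\PP_u(E)\,d\nu(u)\ge\PP_0(E)-2/10$.\qed

\subsection{Proof of Theorem \ref{thm:frontier}}\label{app:frontier}

\step{1: Upper bounds and a reduction.} Apply Theorem \ref{thm:upper} with $\xi=1/2$, and let $C$ be its regret constant. Take $b=\min\{R/(C\sqrt T),L\}$ in Cases I and II. Take $b=\min\{R/(C\sqrt T),\sqrt T/(200K^2)\}$ in Case III. This gives the upper bounds.

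For the lower bounds, suppose that instances $P_0$ and $P_u$ satisfy $V^*(P_u)\ge V^*(P_0)+g$ for all $u\in\mathbb S$, and that the conclusion of Lemma \ref{lem:band} holds. Apply it to $E=\{\wh V_T<V^*(P_0)+g/2\}$. We get $\PP_0(E^c)+\int\PP_u(E)\,d\nu(u)\ge7/10$. Hence on some instance the error is at least $g/2$ with probability at least $1/3$.

The same argument applies to two instances in which all actions share one Bernoulli reward, with mean $1/2$ or $1/2+c/\sqrt T$. By Pinsker's inequality their data laws are within $3/10$ in total variation for small $c$. This gives the lower bound $c/\sqrt T$ in every case.

\step{2: Cases I and II.} The symmetric $4\times4$ matrices of trace one form an affine space of dimension 9. Map it into $\RR^d$ by an injective affine map, and let $\Psi(z)$ be the image of $zz^\top$. Then $w^2-(u^\top z)^2$ is an affine function of $\Psi(z)$.

Any law of $(x,y)\in\RR^d\times\{0,1\}$ defines an instance through the conditionally independent rewards
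\begin{equation}\label{eq:label}
r(0)\sim\mathrm{Bernoulli}(1/2),\qquad r(1)\sim\mathrm{Bernoulli}(1/4+y/2),\qquad r(a)=0\quad(a\ge2).
\end{equation}
Let $Q_u$ be the law of $(\Psi(z),\I(z\in B_u))$ with $z\sim\nu$. These instances are well specified, with $V^*(Q_0)=1/2$ and $V^*(Q_u)=1/2+\beta/4$ for $u\in\mathbb S$.

A procedure defines a player with $\delta=1/2$ who queries when action 1 is taken. Under $Q_0$ each query costs $1/4$ and no action has negative cost. So at most $4R$ queries are expected. Take
\begin{equation}\label{eq:wN}
N=40R,\qquad w=c_0L/(30R).
\end{equation}
Since $R\ge\sqrt{TL}$, we have $wT\le N$, $w\le w_0$ and $\log(1/w)\ge L/3$. Hence $\delta^2wN=c_0L/3\le c_0\log(1/w)$. Lemma \ref{lem:band} applies, and Step 1 with $g=w/4$ gives the lower bound $cL/R$.

\step{3: The instances for Case III.} Put $w=R/T$. If $w>w_0$, the bound $c/\sqrt T$ suffices, so assume $w\le w_0$. Regard $\RR^4$ as a subspace of $\RR^d$. Draw $z\sim\nu$, and let the context be $z$ (outer) or $2wz$ (inner) with equal probabilities. Set $r(1)=r(2)=1/2$, and $r(a)=0$ for $a\ge3$. At inner contexts set $r(0)=3/4$. At outer contexts, under $P_u$, let $r(0)$ be Bernoulli with mean $1/4+\delta\,\I(z\in B_u)$.

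Removing the actions $a\ge3$ from a linear rule cannot lower its value. For the remaining rules, the regions where action 0 is taken are exactly the sets
\[
H=\{x\in\RR^4:u_1^\top x\le h_1,\ u_2^\top x\le h_2\},\qquad u_i\in\mathbb S,\quad h_i\in[-\infty,\infty].
\]
Under $P_0$ such a rule has value $5/8-\psi(H)/8$, where
\[
\psi(H)=\nu\{z\in H\}+\nu\{2wz\notin H\}.
\]
A central slab of half-width $2w$ has $\psi\le4w<1/6$. In particular $V^*(P_0)\ge5/8-w/2$.

We claim that for every $u\in\mathbb S$,
\begin{equation}\label{eq:gap}
V^*(P_u)\ge V^*(P_0)+\delta\beta/2 .
\end{equation}
Take any $H$ with $\psi(H)<1/6$. First, $h_1,h_2\ge w$, because $\nu\{u_i^\top z>1/2\}=1/3-\sqrt3/(4\pi)>1/6$. Second, the angle $\phi$ between $u_1$ and $u_2$ exceeds $2\pi/3$. Indeed, $H$ contains the cone $\{u_1^\top x\le0,\ u_2^\top x\le0\}$, whose $\nu$-measure is $(\pi-\phi)/(2\pi)$. The two caps that $H$ excludes from the inner sphere have angular radius at most $\pi/3$, so they are disjoint. It follows that
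\[
\psi(H)\ge1-\sum_{i=1}^2\nu\{u_i^\top z>h_i\}+\sum_{i=1}^2\nu\{2wu_i^\top z>h_i\}.
\]
By rotational symmetry, the right side equals $\psi$ of the slab $\{-h_2\le u^\top x\le h_1\}$. This slab contains $B_u$, so its value increases by $\delta\beta/2$ from $P_0$ to $P_u$. Taking the infimum over $H$ proves \eqref{eq:gap}.

\step{4: The lower bound in Case III.} A procedure defines a player who simulates the inner contexts and queries when action 0 is taken at an outer one. Let $N_0$ be the expected number of queries under $P_0$. The expected total reward under $P_0$ is at most $5T/8-N_0/4$. So $R\ge N_0/4-wT/2$, which gives $N_0\le6wT$. Take
\[
N=60wT,\qquad \delta^2=\frac{c_0\log(1/w)}{60w^2T}.
\]
Since $w^2T=R^2/T\ge L\ge\log(1/w)$, we have $\delta\le1/2$. Lemma \ref{lem:band} applies. By \eqref{eq:gap}, Step 1 holds with $g=\delta w/2=c\sqrt{\log(T/R)/T}$.\qed

\subsection{Proof of Theorem \ref{thm:fixed}}

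We use a category argument of Banach--Steinhaus type. Enlarging $R_T$, assume $R_T\ge\sqrt{TL}$.

\step{1: A complete space of instances.} Let $\mathcal M$ be the set of purely atomic laws of $(x,y)\in\RR^d\times\{0,1\}$ with $\inf_\theta P\{y\ne\I(\theta^\top\tilde x>0)\}=0$. It is complete in total variation. Its finitely supported members are dense, as one sees by conditioning on finite sets.

Regard its members as instances through \eqref{eq:label}. In each, $y$ is almost surely a function of $x$, and action $y$ is best by at least $1/4$. The instance is well specified, with $V^*=1/2+P(y=1)/4$. Assumption \ref{a:uniq} follows from the gap. Assumption \ref{a:var} holds because $\sigma^2(\pi)=V(\pi)\{1-V(\pi)\}$.

Suppose that no member of $\mathcal M$ has the asserted property. Then $\mathcal M=\bigcup_{k\ge1}F_k$, where $F_k$ consists of the $P\in\mathcal M$ satisfying
\begin{equation}\label{eq:Fk}
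\Reg_T(P)\le kR_T\quad\text{and}\quad\PP\{|\wh V_T-V^*(P)|\le k/\sqrt T\}\ge3/4\qquad\text{for all }T\ge k .
\end{equation}
For fixed $T$, the regret is continuous in $P$ and the probability is upper semicontinuous. So $F_k$ is closed. By Baire's theorem, some $F_k$ contains a closed ball of radius $\epsilon\in(0,1)$ around a finitely supported $P^\dagger$.

\step{2: Hard instances near $P^\dagger$.} The two labels of $P^\dagger$ are strictly separated by an affine hyperplane $\{\theta^\top\tilde x=0\}$. Its dimension is $d-1\ge9$, so we may choose the map $\Psi$ of Appendix \ref{app:frontier} with range inside it. Put $P_u=(1-\epsilon)P^\dagger+\epsilon Q_u$ for $u\in\mathbb S\cup\{0\}$. If $\theta'$ classifies $Q_u$ without error, then $\theta+t\theta'$ classifies $P_u$ without error for small $t>0$. Hence $P_u$ is well specified.

We claim that $P_u$ satisfies \eqref{eq:Fk} for every $w$ and $u$. Replace $Q_u$ by the empirical law of $n$ independent draws from it. The resulting law lies in $\mathcal M$ and in the ball, so it satisfies \eqref{eq:Fk}. Averaged over the draws, the law of its first $T$ rounds is within $T^2/n$ of that under $P_u$ in total variation. This is because the two can be coupled until a draw is repeated. Its optimal value tends to $V^*(P_u)$ in probability. Letting $n\to\infty$ with $T$ fixed proves the claim.

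\step{3: A contradiction.} For large $T$ take $w$ and $N$ from \eqref{eq:wN} with $R=kR_T$. A player can simulate the $P^\dagger$ component and query when action 1 is taken in the other component. Under $P_0$ at most $4kR_T$ queries are expected, so Lemma \ref{lem:band} applies. Since $R_T=o(\sqrt TL)$, for large $T$ and all $u\in\mathbb S$,
\[
V^*(P_u)-V^*(P_0)\ge\frac{\epsilon w}4=\frac{\epsilon c_0L}{120kR_T}>\frac{2k}{\sqrt T}.
\]
By \eqref{eq:Fk}, the event $E=\{|\wh V_T-V^*(P_0)|\le k/\sqrt T\}$ then has $\PP_0(E)\ge3/4$ and $\PP_u(E)\le1/4$. This contradicts Lemma \ref{lem:band}.\qed

\subsection{Auxiliary Results}\label{app:aux}

\textbf{(F1)} The sets $\{x:\pi(x)=a\}$ and $\{x:\pi(x)\ne\pi'(x)\}$ are Boolean combinations of a bounded number of halfspaces. So these classes, and the class of graphs of rules, have VC dimension at most $C$. Consequently $\Pi$ has at most $(n+1)^C$ restrictions to $n$ points, the graphs have polynomial covering numbers under every law, and $\Pi$ is totally bounded under $D$. Let $D_n$ be the empirical disagreement on $n\le T$ independent contexts. With probability at least $1-T^{-4}$, we have $D\le2D_n+CL/n$ and $D_n\le2D+CL/n$ for all pairs of rules \citep[Theorem 5.1]{boucheron}.

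\smallskip\noindent\textbf{(F2)} Let $\mathcal F$ be a finite class of functions bounded in absolute value by $U$. Suppose that it has a $yU$-cover in $L_2(Q)$ of size at most $(C/y)^C$ for every law $Q$ and $y\in(0,1]$. Suppose also that $\max_f\E f^2\le\sigma^2\le U^2$. The maximal deviation $Z$ of a mean of $n$ i.i.d.\ observations satisfies
\[
\E Z\le C\Big\{\sigma\sqrt{\log(eU/\sigma)/n}+U\log(eU/\sigma)/n\Big\}
\]
\citep[Corollary 5.1]{cck}.

\smallskip\noindent\textbf{(F3)} In the same setting, $(\E Z^4)^{1/4}\le C(\E Z+U/n)$ \citep[Theorem 6.20]{ledoux}.

\smallskip\noindent\textbf{(F4)} Let $Y_i\in[0,U]$ be adapted, with conditional means $\bar Y_i$ given the past. With probability at least $1-e^{-y}$, we have $\sum_{i\le n}\bar Y_i\le2\sum_{i\le n}Y_i+2Uy$. Indeed, $e^{-t}\le1-t/2$ on $[0,1]$, so $\exp\{\sum_i(\bar Y_i/2-Y_i)/U\}$ is a supermartingale.

\smallskip\noindent\textbf{(F5)} Martingale differences $X_i$ satisfy Burkholder's inequality $\E|\sum_iX_i|^{5/2}\le C\,\E(\sum_iX_i^2)^{5/4}$ with an absolute constant \citep[Theorem 2.10]{hall}.

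\end{document}
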